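\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\avatr}{\mathrm{AVaR}}
\newcommand{\di}[1]{\langle #1\rangle}

\begin{document}

\title{The sign of the bias of the empirical plug-in estimator for collective risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Average Value at Risk of the sum of $n$ i.i.d.\ claims can be estimated from $u_n\sim cn$ past claims by evaluating it at the $n$-fold convolution of their empirical distribution. Simulations suggest that this estimator is too small on average. We determine when this is true, for every level above $1/2$. If $c<3$, then for every nondegenerate claim distribution with finite variance the bias is negative for all large $n$. The constant $3$ is best possible: if $c>3$, then every two-point distribution has positive bias for a positive proportion of all $n$. The result follows from expansions of the bias which cover lattice distributions and require no moment beyond the second.
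\end{abstract}

\section{Introduction}

Let $\mu$ be the distribution of a single claim in a collective of $n$ independent and identically distributed risks, and let $\cR$ be the risk functional of the Average Value at Risk at level $\alpha$. The premium $\cR(\mu^{*n})$ for the collective has to be estimated from $u_n$ past claims. If these come from about $c$ years of experience with the same collective, then $u_n/n\to c$. For this situation Lauer and Z\"ahle \cite{LZ15} proposed the \emph{empirical plug-in estimator} $\cR(\widehat\mu_{u_n}^{\,*n})$, where $\widehat\mu_{u_n}$ is the empirical distribution of the past claims. It is an alternative to the normal approximation studied in \cite{KZ11}. Assuming a finite moment of order greater than two, they proved for this and many other risk functionals that, almost surely,
\begin{equation}\label{LZ}
 \frac{\cR(\widehat\mu_{u_n}^{\,*n})-\cR(\mu^{*n})}{n}\,=\,(\widehat m_{u_n}-m)+o(n^{-1/2}),
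\end{equation}
where $m$ is the true and $\widehat m_{u_n}$ the empirical mean.

The leading term in (\ref{LZ}) is centered, so it says nothing about the sign of the bias
$$
 b_n\,:=\,\ex\big[\cR(\widehat\mu_{u_n}^{\,*n})\big]-\cR(\mu^{*n}).
$$
The simulations for the Value at Risk in \cite{LZ15} show a negative bias. The sequel \cite{LZ17} includes the Average Value at Risk and examines a bootstrap correction numerically. A related downward shift for estimators based on overlapping sums is reported in \cite{ACJP}. We ask whether there is a theorem behind these observations: \emph{does an insurer who uses the empirical plug-in estimator undercharge on average, whatever the claim distribution?}

For $n=1$ it is well known that the bias cannot be positive. The functional $\cR$ is a minimum of linear functionals \cite{RU}, so Jensen's inequality applies; see \cite{MMW} for the general principle and \cite{KH} for the actuarial context. For convolutions this argument is lost. For instance, if $\mu$ is the Bernoulli distribution with parameter $r\in(1-\sqrt\alpha,\sqrt{1-\alpha})$, then $\cR(\mu^{*2})=1+r^2/(1-\alpha)$ is strictly convex in $r$. We know of no earlier theorem on the sign or the exact order of $b_n$ when $u_n$ is of order $n$.

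It turns out that the answer depends on the number of years of data. For $u_n=\lceil cn\rceil$ and $\alpha>1/2$ we will show that
\begin{equation}\label{threshold}
 \left.\begin{array}{c}
 \mbox{for every nondegenerate $\mu$ with finite variance,}\\
 \mbox{$b_n<0$ for all sufficiently large $n$}
 \end{array}\right\}
 \quad\Longleftrightarrow\quad c<3.
\end{equation}
Three effects contribute to the bias. The first is that the empirical standard deviation is too small on average. The second comes from claims of size comparable to $\sqrt n$, and it matters when the fourth moment is infinite. Such a claim is usually missing from the data and is overrepresented when it is present; we prove that the net result is always negative. The third occurs for lattice distributions, where the quantile of the total claim has to be a lattice point. It can have either sign, and it does not die out as $c$ grows. For a two-point distribution and irrational $c$ we obtain
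$$
 \sqrt n\,b_n\,=\,\mbox{const}\cdot\Big(\frac1{12}-\frac1{4c}-d_n^2\Big)+o(1)
$$
with a positive constant, where $d_n\in[0,1/2]$ is the distance of the Cornish--Fisher approximation of the quantile from the lattice, in units of the span. This explains the number $3$. For rational $c$ there is an additional term. It can cancel the leading order of the bias at exactly two ratios below $3$, namely $c=1$ and $c=2$, and there we have to go one order further.

Our tools have classical sources. Lattice corrections to Edgeworth expansions go back to Esseen \cite{E45}, and their effect on the bootstrap was noticed by Singh \cite{S81}. Decrouez and Hall \cite{DH} observed, for sums of independent lattice means, that the arithmetic nature of a ratio of sample sizes matters. Isolating the contribution of one large summand is in the spirit of Hall's leading term approach \cite{H82,H88}. Those works concern distribution functions. Here we need the expectation of a nonlinear functional of the resampled distribution, to an accuracy at which the usual Edgeworth terms have cancelled.

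Section \ref{Results} states the results, and Section \ref{Examples} applies them to discrete claims and to the Pareto model of \cite{LZ15}. The proofs are given in Section \ref{Proofs}, except for the two critical ratios, which are treated in Appendix \ref{Critical}.

\section{Results}\label{Results}

For a distribution $\nu$ on $\R$ we write $m(\nu)$, $s(\nu)$ and $m_j(\nu)$ for its mean, its standard deviation and its $j$th central moment. For $\nu=\mu$ we omit the argument. If $W$ is integrable with distribution $\nu$ and quantile function $F_\nu^\leftarrow$, then
$$
 \cR(\nu)\,=\,\avatr_\alpha(W)\,:=\,\frac1{1-\alpha}\int_\alpha^1F_\nu^\leftarrow(a)\,da.
$$
Let $\Phi$ and $\varphi$ be the distribution function and the density of $\cN_{0,1}$, and put $z:=\Phi^{-1}(\alpha)$. Then $\cR(\cN_{0,1})=\varphi(z)/(1-\alpha)$. Let $(Y_i)$ be i.i.d.\ with distribution $\mu$, and $\widehat\mu_u:=\frac1u\sum_{i=1}^u\delta_{Y_i}$.

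\begin{assumption}\label{ass}
The distribution $\mu$, the sample sizes $u_n$ and the level $\alpha$ satisfy:
\begin{itemize}
 \item[(a)] $0<s<\infty$.
 \item[(b)] $u_n/n\to c\in(0,\infty)$.
 \item[(c)] $1/2<\alpha<1$.
\end{itemize}
\end{assumption}

We begin with heavy tails. Let $Z$ be standard normal, and let $N_\lambda$ be independent of $Z$ and Poisson distributed with mean $\lambda$. The effect of a claim of size $m+xs\sqrt n$ on the bias is described by
$$
 J(x):=\int_0^x\big(\alpha-\Phi(z-y)\big)\,dy-c(1-\alpha)\Big(\avatr_\alpha\big(Z+x(N_{1/c}-\tfrac1c)\big)-\avatr_\alpha(Z)\Big).
$$
We also set
$$
 \xi_n:=\frac{Y_1-m}{s\sqrt n},\qquad \Lambda_n:=n\,\ex[\min\{\xi_n^4,1\}],\qquad \Lambda_n^*:=n\,\ex[\min\{\xi_n^4,|\xi_n|\}].
$$

\begin{theorem}[Infinite fourth moment]\label{heavy}
Suppose that Assumption \ref{ass} holds and that $m_4=\infty$. Then there are constants $\kappa,C>0$ such that:
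\begin{itemize}
 \item[(i)] $\kappa\min\{x^4,1\}\le J(x)\le C\min\{x^4,|x|\}$ for all $x\in\R$.
 \item[(ii)] $b_n=-\frac{s\sqrt n}{1-\alpha}\big(n\,\ex[J(\xi_n)]+o(\Lambda_n^*)\big)$.
 \item[(iii)] $b_n\le-\kappa\sqrt n\,\Lambda_n$ for all large $n$. In particular, $\sqrt n\,b_n\to-\infty$.
\end{itemize}
\end{theorem}

When the fourth moment is finite, the relevant parameter is
$$
 D\,:=\,\frac{m_4+3s^4}{s^2}\,=\,\frac{\ex[(Y_1-Y_2)^4]}{\ex[(Y_1-Y_2)^2]}.
$$
We call $\mu$ a lattice distribution with span $h$ if $h>0$ is the largest number such that $\mu$ is concentrated on a set $y_0+h\Z$. In this case $D\ge h^2$, with equality exactly for two-point distributions, and we define
$$
 \theta_n(\nu)\,:=\,\frac1h\Big(n\,(m(\nu)-y_0)+z\sqrt n\,s(\nu)+\frac{(z^2-1)\,m_3}{6s^2}\Big).
$$
Let $\di{y}$ be the distance from $y$ to the nearest integer. We have
\begin{equation}\label{fourier}
 \di{y}^2=\tfrac1{12}+B\big(y+\tfrac12\big),\qquad\mbox{where}\quad B(y):=\sum_{k=1}^\infty\frac{\cos(2\pi ky)}{\pi^2k^2}\in\big[-\tfrac1{12},\tfrac16\big].
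\end{equation}

\begin{theorem}[Finite fourth moment]\label{light}
Suppose that Assumption \ref{ass} holds and that $m_4<\infty$.
\begin{itemize}
 \item[(i)] If $\mu$ is nonlattice, then $\sqrt n\,b_n\to-\cR(\cN_{0,1})\,D/(8cs)$.
 \item[(ii)] If $\mu$ is lattice with span $h$, then
 \begin{equation}\label{latticebias}
  \sqrt n\,b_n=\frac{\cR(\cN_{0,1})}{2s}\Big\{-\frac D{4c}+h^2\Big(\frac1{12}+\omega_n-\di{\theta_n(\mu)}^2\Big)\Big\}+o(1).
 \end{equation}
 Here $\omega_n:=0$ if $c$ is irrational, and $\omega_n:=p^{-2}\,\ex[B(p\,\theta_n(\widehat\mu_{u_n})+p/2)]$ if $c=p/q$ in lowest terms.
 \item[(iii)] If $\mu$ is lattice with span $h$ and $c$ is irrational, then the set $\{n:b_n>0\}$ has natural density $\max\{\frac13-\frac{D}{ch^2},0\}^{1/2}$.
\end{itemize}
\end{theorem}

The next theorem answers the question of the introduction and contains (\ref{threshold}).

\begin{theorem}[Sign of the bias]\label{sign}
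Suppose that Assumption \ref{ass} holds.
\begin{itemize}
 \item[(i)] If $\mu$ is nonlattice or $m_4=\infty$, then $b_n<0$ for all large $n$.
 \item[(ii)] If $c<3$, then $b_n<0$ for all large $n$, with no further condition on $\mu$.
 \item[(iii)] If $c>3$ and $\mu$ is a two-point distribution, then $\{n:b_n>0\}$ has positive lower density. The same is true if $u_n=3n$ and $\mu$ is a two-point distribution with irrational weights.
\end{itemize}
\end{theorem}

\begin{remark}
The bias is linear in the risk functional. Hence parts (i) and (ii) of Theorem \ref{sign} extend to finite convex combinations of Average Values at Risk with levels above $1/2$. The index from which $b_n$ is negative may depend on $\mu$, $\alpha$ and $(u_n)$. We do not know whether $b_n\le0$ holds for every single $n$ when $u_n=n$, and we make no claim about the Value at Risk.\hfill$\Diamond$
\end{remark}

\section{Illustration of the results}\label{Examples}

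\subsection{Fixed sums insured}

If every policy pays either nothing or a fixed amount $h$, as in term life insurance, then $D=h^2$. With one or two years of data the premium of a large collective is too small on average. For irrational $c>3$ it is too large on average for a proportion $(1/3-1/c)^{1/2}$ of all collective sizes. This proportion depends neither on the claim probability nor on $\alpha$, and it exceeds one half for $c>12$.

If instead each policy produces a Poisson number of payments $h$ with mean $\lambda$, then $D=(1+6\lambda)h^2$, and the threshold in Theorem \ref{light}(iii) moves to $3+18\lambda$. In both examples $b_n=O(n^{-1/2})$, so the bias is small whatever its sign.

\subsection{Pareto claims}

The model used in \cite{LZ15} has nonnegative claims with $\pr[Y_1>y]=w(1+y/b)^{-a}$ for $y\ge0$, where $0<w<1$, $b>0$ and $a>2$. For $a>4$, Theorem \ref{light}(i) applies. Now let $2<a<4$. On $(0,\infty)$ the density of $\xi_n$ is bounded by, and pointwise asymptotic to, $wab^a(s\sqrt n)^{-a}x^{-a-1}$. The negative values of $\xi_n$ contribute $O(1/n)$ to $n\ex[J(\xi_n)]$ and to $\Lambda_n^*$. So Theorem \ref{heavy} and dominated convergence give
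$$
 b_n\,\sim\,-\,n^{(3-a)/2}\;\frac{wab^as^{1-a}}{1-\alpha}\int_0^\infty J(x)\,x^{-a-1}\,dx.
$$
For the values $a=2.1,\,3,\,6,\,10$ considered in \cite{LZ15}, the bias is therefore negative and of exact order $n^{0.45}$, $1$, $n^{-1/2}$, $n^{-1/2}$, respectively. For $a=2.1$ it grows almost as fast as the entire safety loading, which is of order $n^{1/2}$.

\section{Proofs}\label{Proofs}

We write $u=u_n$, and $n$ is always taken large. The letters $C$ and $\kappa$ denote positive constants which may depend on $\mu$, $\alpha$ and $(u_n)$ and may change from line to line. Put $\ell(w):=\frac12|w|+(\alpha-\frac12)w$ and
$$
 \Psi_W(t):=\ex[\ell(W-t)],\qquad L(W):=\min_{t\in\R}\Psi_W(t).
$$
By \cite[Theorem 10]{RU} the minimum is attained at the $\alpha$-quantile of $W$, and
$$
 L(W)=(1-\alpha)\big(\avatr_\alpha(W)-\ex[W]\big).
$$
We also write $L(\nu)$ if $W$ has distribution $\nu$. The functional $L$ is translation invariant, positively homogeneous and subadditive, and $0\le L(\nu)\le s(\nu)$. Both $\sup_t|\Psi_W(t)-\Psi_{W'}(t)|$ and $|L(W)-L(W')|$ are bounded by the $L^1$-Wasserstein distance between the laws of $W$ and $W'$. The function $\Psi:=\Psi_Z$ satisfies
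$$
 \Psi'=\Phi-\alpha,\qquad \Psi''=\varphi,\qquad L(Z)=\Psi(z)=\varphi(z).
$$

If $\widehat\nu$ is the empirical distribution of $u$ independent draws from $\nu$, we set
$$
 \Delta_n(\nu)\,:=\,n^{-1/2}\big(\ex[L(\widehat\nu^{\,*n})]-L(\nu^{*n})\big).
$$
Since the empirical mean is unbiased, $(1-\alpha)b_n=\sqrt n\,\Delta_n(\mu)$. By an affine change of the claims we may assume in Sections \ref{Large}--\ref{Proof light} that $m=0$ and $s=1$. Given $\eta\in(0,1)$, we call a claim $y$ \emph{large} if $|y|>\eta\sqrt n$. We write $\mu_{n,\eta}$ for $\mu$ conditioned on $[-\eta\sqrt n,\eta\sqrt n]$.

\subsection{Large claims}\label{Large}

Let $N^{(n)}$ be independent of $Z$ and binomial with parameters $n$ and $1/u$. We rewrite $J$ and introduce its finite-sample analogue:
\begin{align*}
 J(x)&=\Psi(z-x)-\Psi(z)-c\,\big(L(Z+xN_{1/c})-L(Z)\big),\\
 J_n(x)&:=\Psi(z-x)-\Psi(z)-\tfrac un\big(L(Z+xN^{(n)})-L(Z)\big).
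\end{align*}
Since $N^{(n)}\to N_{1/c}$ in the Wasserstein distance,
\begin{equation}\label{JnJ}
 \sup_{x\ne0}\,|J_n(x)-J(x)|/|x|\,\longrightarrow\,0.
\end{equation}
The positivity of $J$ rests on the fact that adding an independent variable to a normal one spreads its quantiles apart \cite{LT}. We prove the quantitative form that we need.

\begin{lemma}\label{lemJ}
We have $J(x)\sim\varphi(z)x^4/(8c)$ as $x\to0$, and
$$
 \kappa\min\{x^4,1\}\le J(x)\le C\min\{x^4,|x|\}\quad\mbox{for all }x\in\R.
$$
Moreover, $\inf_{|x|\ge1}J_n(x)\ge\kappa$ for all large $n$.
\end{lemma}

\begin{proof}
Clearly $J$ is continuous and $|J(x)|\le C|x|$. Put $G_x(t):=\ex[\Psi(t-x(N_{1/c}-1/c))]$, so that $L(Z+xN_{1/c})=\min G_x$. The central moments of $N_{1/c}$ of orders $2,3,4$ are $1/c$, $1/c$ and $1/c+3/c^2$. Since $\Psi'(z)=0$, Taylor's formula gives
\begin{align*}
 G_x(z)&=\Psi(z)+\frac{\Psi(z-x)-\Psi(z)}{c}+\frac{x^4\varphi''(z)}{8c^2}+O(|x|^5),\\
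 G_x'(z)&=\frac{x^2\varphi'(z)}{2c}+O(|x|^3),\qquad G_x''=\varphi+O(x^2).
\end{align*}
Hence $\min G_x=G_x(z)-x^4\varphi'(z)^2/(8c^2\varphi(z))+O(|x|^5)$. The first assertion follows from $\varphi''-(\varphi')^2/\varphi=-\varphi$.

Let $q_\lambda$ be the $\alpha$-quantile of $Z+xN_\lambda$, and $A_\lambda:=\Phi(q_\lambda-xN_\lambda)$. Then $\ex[A_\lambda]=\alpha$. Since $q_\lambda$ is smooth in $\lambda$ and minimizes $t\mapsto\ex[\Psi(t-xN_\lambda)]$, we have
$$
 \frac{d}{d\lambda}L(Z+xN_\lambda)=\ex\big[\Psi(q_\lambda-xN_\lambda-x)-\Psi(q_\lambda-xN_\lambda)\big]=\alpha x-\ex[H_x(A_\lambda)],
$$
where $H_x(a):=\int_0^x\Phi(\Phi^{-1}(a)-y)\,dy$. Therefore
\begin{equation}\label{jensen}
 J(x)\,=\,c\int_0^{1/c}\big(\ex[H_x(A_\lambda)]-H_x(\alpha)\big)\,d\lambda.
\end{equation}
The derivative $H_x'(a)=\int_0^x\exp(y\Phi^{-1}(a)-y^2/2)\,dy$ is strictly increasing in $a$, both for $x>0$ and for $x<0$. As $A_\lambda$ is not constant for $\lambda>0$ and $x\neq0$, Jensen's inequality gives $J(x)>0$ for $x\ne0$.

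Now let $|x|\ge1$ and $H:=H_{\mathrm{sign}(x)}$. Then $H_x-H$ is convex, so replacing $H_x$ by $H$ can only decrease (\ref{jensen}). The function $H$ lies above its tangent at $\alpha$, and it exceeds the tangent by at least $\kappa$ where $|\Phi^{-1}(a)-z|\ge1/2$. For $a=A_\lambda$ the latter condition fails for at most one value of $N_\lambda$. Thus
$$
 J(x)\,\ge\,\kappa\int_0^{1/c}\big(1-\max_j\pr[N_\lambda=j]\big)\,d\lambda\qquad\mbox{for }|x|\ge1.
$$
This completes the proof of the bounds on $J$.

Finally, let $|x|\ge M\ge1$ and $\bar x:=M\,\mathrm{sign}(x)$. Subadditivity and $\ex[N^{(n)}]=n/u$ give
$$
 \tfrac un\,L(Z+xN^{(n)})\le\tfrac un\,L(Z+\bar xN^{(n)})+\ell(x-\bar x).
$$
On the other hand, $\Psi(z-x)-\Psi(z-\bar x)\ge\ell(x-\bar x)-\int_M^\infty\Phi(z-y)\,dy$. So $J_n(x)\ge J_n(\bar x)-\int_M^\infty\Phi(z-y)\,dy$. The last assertion follows by fixing a large $M$ and using (\ref{JnJ}) on $1\le|x|\le M$.
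\end{proof}

\begin{lemma}\label{lemlarge}
For every fixed $\eta\in(0,1)$,
\begin{equation}\label{split}
 \Delta_n(\mu)=\Delta_n(\mu_{n,\eta})-n\,\ex[J_n(\xi_n);\,|\xi_n|>\eta]+o(\Lambda_n).
\end{equation}
\end{lemma}

\begin{proof}
Put $w:=\pr[|\xi_n|>\eta]$, and let $\ex'$ denote expectation restricted to the event $\{|\xi_n|>\eta\}$. Since the variance is finite, $nw\to0$ and $n\ex'[|\xi_n|]\to0$. Since $nw\le\eta^{-4}\Lambda_n$, errors of size $o(nw)$ are admissible.

\emph{The true premium.} Let $W:=n^{-1/2}(Y_1+\dots+Y_n)$, and let $W_k^0$ be $n^{-1/2}$ times the sum of $k$ independent draws from $\mu_{n,\eta}$. The probability that there is no large claim tends to one. Hence $W$, $W^0_n$ and $W^0_{n-1}$ all converge to $Z$ in the Wasserstein distance. We split $\Psi_W(t)$ according to the number of large claims. By a union bound over pairs, the event that there are at least two contributes at most $n^2w\,\ex'[|\xi_n|]+n^2w^2(1+|t|)$. So, locally uniformly in $t$,
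\begin{align*}
 \Psi_W(t)&=(1-w)^n\Psi_{W^0_n}(t)+n(1-w)^{n-1}\ex'[\Psi_{W^0_{n-1}}(t-\xi_n)]+o(nw)\\
 &=\Psi_{W^0_n}(t)+n\,\ex'[\Psi(t-\xi_n)-\Psi(t)]+o(nw).
\end{align*}
The middle term of the last line is Lipschitz in $t$ with constant $2nw$, and the minimizers of $\Psi_W$ and $\Psi_{W_n^0}$ tend to $z$. Thus
\begin{equation}\label{true}
 L(W)=L(W^0_n)+n\,\ex'[\Psi(z-\xi_n)-\Psi(z)]+o(nw).
\end{equation}

\emph{The estimator.} Put $\widehat L:=n^{-1/2}L(\widehat\mu_u^{\,*n})$, and let $\widehat L^0$ be the same quantity for a sample from $\mu_{n,\eta}$. We have
$$
 \widehat L\,\le\, s(\widehat\mu_u)\,\le\, u^{-1/2}(|Y_1|+|Y_2|)+\Big(\frac1u\sum_{i=3}^uY_i^2\Big)^{1/2}.
$$
So the same union bound shows that samples with at least two large claims contribute $o(nw)$ to $\ex[\widehat L]$.

Suppose that there is exactly one large claim, of size $x\sqrt n$. Given the sample, $\widehat L=L(xN^{(n)}+V_{n-N^{(n)}})$. Here $V_k$ is $n^{-1/2}$ times the $k$th partial sum of independent draws from the other $u-1$ claims, and $(V_k)$ is independent of $N^{(n)}$. Replacing $V_{n-N^{(n)}}$ by $V_n$ changes $\widehat L$ by $O(n^{-1/2})$ in mean. By the bootstrap central limit theorem \cite[Theorem 2.1]{BF}, which requires only a finite variance, the conditional law of the centered variable $V_n$ converges weakly to $\cN_{0,1}$ in probability. Its conditional variance has bounded mean, so its Wasserstein distance from $\cN_{0,1}$ tends to zero in mean. Conditioning the $u-1$ claims on not being large does not affect this. Hence the conditional mean of $\widehat L$ given $x$ is $\psi_n(x)+o(1)$, uniformly in $x$, where $\psi_n(x):=L(Z+xN^{(n)})\le C(1+|x|)$.

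For the same reason $\ex[\widehat L^0]\to L(Z)$. Altogether,
\begin{align*}
 \ex[\widehat L]&=(1-w)^u\,\ex[\widehat L^0]+u(1-w)^{u-1}\ex'[\psi_n(\xi_n)]+o(nw)\\
 &=\ex[\widehat L^0]+u\,\ex'[\psi_n(\xi_n)-L(Z)]+o(nw).
\end{align*}
Subtracting (\ref{true}) gives (\ref{split}).
\end{proof}

By a diagonal argument we now fix a sequence $\eta_n\to0$ which decreases so slowly that (\ref{split}) holds with $\eta=\eta_n$, that $\eta_n\ge n^{-1/8}$, and that the supremum in (\ref{JnJ}) is $o(\eta_n^3)$. We put $\mu_n:=\mu_{n,\eta_n}$.

\subsection{Small claims}\label{Small}

Fix disjoint compact intervals $I_1,I_2$ and a number $K\ge1$ such that $\mu[I_j]\ge2/K$ for $j=1,2$, and $1/K\le|y_1-y_2|\le K$ for all $y_1\in I_1$, $y_2\in I_2$. Let $\cM_n$ be the set of distributions $\nu$ on $\mathrm{supp}\,\mu\cap[-\eta_n\sqrt n,\eta_n\sqrt n]$ with $1/2\le s(\nu)\le2$ and $\nu[I_1],\nu[I_2]\ge1/K$. Note that $\mu_n\in\cM_n$. For $\nu\in\cM_n$ put
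$$
 \gamma=\gamma(\nu):=\frac{m_3(\nu)}{s(\nu)^3\sqrt n},\qquad\beta=\beta(\nu):=\frac{m_4(\nu)}{s(\nu)^4\,n}.
$$
Then $\gamma^2\le\beta$ and $1/n\le\beta\le16\eta_n^2$. We define $\varepsilon_n(\nu)$ as the remainder in the Cornish--Fisher type expansion
\begin{equation}\label{CF}
 \frac{L(\nu^{*n})}{\sqrt n}=\varphi(z)\,s(\nu)\Big(1+\frac z6\gamma+\frac{z^2-1}{24}\Big(\beta-\frac3n\Big)+\frac{1-2z^2}{36}\gamma^2\Big)+\varepsilon_n(\nu).
\end{equation}

\begin{lemma}\label{lemCF}
\begin{itemize}
 \item[(a)] For large $n$ and all $\nu\in\cM_n$ we have $|\varepsilon_n(\nu)|\le C(\eta_n\beta(\nu)+1/n)$.
 \item[(b)] Let $\nu_n\in\cM_n$ converge weakly to $\mu$, with $m_4(\nu_n)$ bounded. If $\mu$ is nonlattice, then $n\varepsilon_n(\nu_n)\to0$. If $\mu$ is lattice with span $h$, then
 $$
  n\varepsilon_n(\nu_n)=\tfrac12\,\varphi(z)h^2\big(\di{\theta_n(\nu_n)}^2-\tfrac16\big)+o(1).
 $$
\end{itemize}
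\end{lemma}

\begin{proof}
(a): Let $\sigma:=s(\nu)\sqrt n$, and let $W$ be the standardized sum of $n$ draws from $\nu$. We denote characteristic functions by $f$. From $|w|=\pi^{-1}\int(1-\cos\tau w)\tau^{-2}d\tau$ we get
\begin{equation}\label{inversion}
 \Psi_W(t)-\Psi(t)=-\frac1{2\pi}\int e^{-i\tau t}\big(f_W(\tau)-e^{-\tau^2/2}\big)\,\frac{d\tau}{\tau^2}.
\end{equation}

Let $V\in[1/K,K]$ be the distance between independent draws from $\nu$ conditioned on $I_1$ and on $I_2$. Then $1-|f_\nu(v)|^2\ge2K^{-2}\,\ex[1-\cos vV]$. Jensen's inequality, used as in the standard proof of the Kolmogorov--Rogozin inequality, gives $|f_\nu(v)|^n\le\ex[\exp(-nK^{-2}(1-\cos vV))]$. Consequently,
\begin{equation}\label{cfbounds}
 |f_\nu(v)|^n\le e^{-\kappa nv^2}\ \mbox{ for }|v|\le\frac1K,\qquad\int_y^{y+1}|f_\nu(v)|^n\,dv\le\frac C{\sqrt n}\ \mbox{ for all }y\in\R.
\end{equation}

The summands of $W$ are bounded by $4\eta_n$, so their fifth absolute moments add up to at most $4\eta_n\beta$. For $\tau^2\le n$ their characteristic functions are within $1/2$ of $1$, and Taylor's formula gives
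$$
 \log f_W(\tau)+\frac{\tau^2}2=\frac\gamma6(i\tau)^3+\frac{\beta-3/n}{24}\,\tau^4+O(\eta_n\beta|\tau|^5).
$$
For $|\tau|\le\beta^{-1/6}$ the right-hand side is bounded. Expanding the exponential and using $\beta^{3/2}\le4\eta_n\beta$, we obtain on this range
\begin{equation}\label{cfexp}
 f_W(\tau)=e^{-\tau^2/2}\Big(1+\frac\gamma6(i\tau)^3+\frac{\beta-3/n}{24}\tau^4+\frac{\gamma^2}{72}(i\tau)^6\Big)+O\big(\eta_n\beta|\tau|^5e^{-\tau^2/4}\big).
\end{equation}
By (\ref{cfbounds}), the integral of $|f_W|$ over $\beta^{-1/6}\le|\tau|\le\sigma/K$ is $O(\beta^2)$. The same holds for the main term of (\ref{cfexp}) over $|\tau|\ge\beta^{-1/6}$. So (\ref{inversion}) yields $\Psi_W=G+R+O(\eta_n\beta)$ uniformly on $\R$, where
\begin{align*}
 G&:=\Psi-\frac\gamma6\varphi'+\frac{\beta-3/n}{24}\varphi''+\frac{\gamma^2}{72}\varphi^{(4)},\\
 R(t)&:=-\frac1{2\pi\sigma}\int_{|v|>1/K}\chi_t(v)\,\frac{dv}{v^2},\qquad\chi_t(v):=\ex\big[e^{iv\sigma(W-t)}\big].
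\end{align*}
Since $|\chi_t|=|f_\nu|^n$, the second bound in (\ref{cfbounds}) gives $|R|\le C/n$.

The function $G-\Psi$ and its derivatives are uniformly $O(\beta^{1/2})$. Hence $G$ has a unique minimizer $t^*$, and
$$
 t^*=z+\frac\gamma6(z^2-1)+O(\beta),\qquad G(t^*)=G(z)-\frac{G'(z)^2}{2\varphi(z)}+O(\beta^{3/2}).
$$
Evaluating the derivatives of $\varphi$ shows that $s(\nu)G(t^*)$ is the main term of (\ref{CF}), up to $O(\beta^{3/2})$. This proves (a).

(b): Now $\beta=O(1/n)$, the first three moments of $\nu_n$ converge to those of $\mu$, and $f_{\nu_n}\to f_\mu$ locally uniformly. Let $\mu$ be nonlattice. For fixed $T$, the range $1/K<|v|\le T$ contributes an exponentially small amount to $R$. By (\ref{cfbounds}) the range $|v|>T$ contributes at most $C/(nT)$. So $R=o(1/n)$ uniformly.

Let $\mu$ be lattice. Then $W$ takes its values in $\mathcal T:=(ny_0-nm(\nu_n)+h\Z)/\sigma$, and $L(W)=\min_{t\in\mathcal T}\Psi_W(t)$. For $t\in\mathcal T$ the function $\chi_t$ has period $2\pi/h$, and it is exponentially small on $1/K<|v|\le\pi/h$. For $|v|\le\pi/h$ we have $\sum_{j\ne0}(v+2\pi j/h)^{-2}=h^2/12+O(v^2)$. Therefore
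\begin{equation}\label{Rlattice}
 R(t)=-\frac{h^2}{24\pi\sigma}\int_{-\pi/h}^{\pi/h}\chi_t(v)\,dv+O(n^{-2})\qquad\mbox{for }t\in\mathcal T.
\end{equation}
By (\ref{cfbounds}) and (\ref{cfexp}) this equals $-h^2\varphi(t)/(12n)+o(1/n)$, uniformly on $\mathcal T$. All the minimizers involved tend to $z$, and $G''\to\varphi$ uniformly. It follows that
$$
 L(W)=G(t^*)+\frac{\varphi(z)}2\,\mathrm{dist}(t^*,\mathcal T)^2-\frac{h^2\varphi(z)}{12n}+o(1/n).
$$
Finally, the expansion of $t^*$ gives $\mathrm{dist}(t^*,\mathcal T)=\frac h\sigma(\di{\theta_n(\nu_n)}+o(1))$.
\end{proof}

\begin{lemma}\label{lemsmall}
Let $\widehat\nu$ be the empirical distribution of $u$ draws from $\mu_n$, and put $\beta_n:=\beta(\mu_n)$ and $e_n:=\ex[\varepsilon_n(\widehat\nu);\,\widehat\nu\in\cM_n]-\varepsilon_n(\mu_n)$. Then $e_n=O(1/n)+o(\beta_n)$ and
$$
 \Delta_n(\mu_n)=-\frac{\varphi(z)}{8c}\Big(\beta_n+\frac3n\Big)+e_n+o(\beta_n).
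$$
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_u$ be the draws, standardized by $m(\mu_n)$ and $s(\mu_n)$. This changes the main term of (\ref{CF}) only by the deterministic factor $s(\mu_n)\to1$. We have $|X_i|\le C\eta_n\sqrt n$ and $\ex[X_i^4]=n\beta_n$. Put $M_j:=\frac1u\sum_iX_i^j$, and let $\widehat s$, $\widehat m_3$, $\widehat m_4$ be the empirical standard deviation and central moments of the $X_i$. Rosenthal's inequality and the bound on $|X_i|$ give
\begin{equation}\label{moments}
\begin{gathered}
 \ex[M_1^8]=O(n^{-4}),\qquad \ex[(M_2-1)^4]\le C(\beta_n^2+\eta_n^4\beta_n)=o(\beta_n),\\
 \mathrm{Var}[M_3/\sqrt n]\le C\eta_n^2\beta_n,\qquad \ex[(M_4/n)^2]\le\beta_n^2+C\eta_n^4\beta_n=o(\beta_n).
\end{gathered}
\end{equation}

For $T:=\widehat s^{\,2}-1=M_2-1-M_1^2$ we obtain $\ex[T]=-1/u$, $\ex[T^2]=(n\beta_n-1)/u+o(\beta_n)$ and $\ex[T^4]=o(\beta_n)$. Hence also $\ex[|T|^3]=o(\beta_n)$. Since $\widehat s=1+T/2-T^2/8+O(|T|^3)$,
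\begin{equation}\label{shat}
 \ex[\widehat s\,]=1-\frac{n\beta_n+3}{8u}+o(\beta_n).
\end{equation}
Let $E:=\{\widehat\nu\in\cM_n\}$. Up to an event of exponentially small probability, $E^c$ is contained in $\{|T|>1/2\}$. So $\ex[1+|T|;E^c]=o(\beta_n)$. In particular $E^c$ contributes $o(\beta_n)$ to (\ref{shat}) and to $n^{-1/2}\ex[L(\widehat\nu^{\,*n})]$. The variables $Q_j:=\mathbf 1_E\,\widehat s^{\,-j}-1$ are bounded and satisfy $\ex[Q_j]=O(\beta_n)$ and $\ex[Q_j^2]=O(\beta_n)$.

Put $\Gamma:=\widehat m_3/\sqrt n$ and $\gamma_n:=\gamma(\mu_n)$. Then $\ex[\Gamma]=(1-\frac1u)(1-\frac2u)\gamma_n=\gamma_n+o(\beta_n)$. From $\widehat m_3=M_3-3M_1M_2+2M_1^3$ and (\ref{moments}) we get $\ex[(\Gamma-\gamma_n)^2]=o(\beta_n)$. By the Cauchy--Schwarz inequality,
\begin{align*}
 \ex[\widehat s\,\gamma(\widehat\nu);E]&=\ex[\Gamma]+\gamma_n\ex[Q_2]+\ex[(\Gamma-\gamma_n)Q_2]=\gamma_n+o(\beta_n),\\
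 \ex[\widehat s\,\gamma(\widehat\nu)^2;E]&=\ex[\Gamma^2(1+Q_5)]=\gamma_n^2+o(\beta_n).
\end{align*}
By (\ref{moments}) again, $\widehat m_4-M_4=-4M_1M_3+6M_1^2M_2-3M_1^4$ tends to zero in $L^1$. Thus
$$
 \ex[\widehat s\,\beta(\widehat\nu);E]=\ex[(M_4/n)(1+Q_3)]+o(1/n)=\beta_n+o(\beta_n).
$$
Now take the expectation of (\ref{CF}) for $\widehat\nu$ on $E$, and subtract (\ref{CF}) for $\mu_n$. Up to $o(\beta_n)$, only $e_n$ and the correction in (\ref{shat}) remain. The bound on $e_n$ follows from Lemma \ref{lemCF}(a) and the last display.
\end{proof}

\subsection{Proof of Theorem \ref{heavy}}

We first combine the lemmas, for finite or infinite $m_4$. Since $m(\mu_n)\to0$ and $s(\mu_n)\to1$, we have $\beta_n\sim n\ex[\xi_n^4;|\xi_n|\le\eta_n]\le\Lambda_n$. So Lemma \ref{lemJ} gives $\varphi(z)\beta_n/(8c)=n\ex[J(\xi_n);|\xi_n|\le\eta_n]+o(\Lambda_n)$. By the choice of $\eta_n$, we have $(J_n(x)-J(x))/x^4\to0$ uniformly on $\eta_n<|x|\le1$. Lemmas \ref{lemlarge} and \ref{lemsmall} therefore yield
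\begin{equation}\label{master}
 \Delta_n(\mu)=-n\ex[J(\xi_n);|\xi_n|\le1]-n\ex[J_n(\xi_n);|\xi_n|>1]-\frac{3\varphi(z)}{8cn}+e_n+o(\Lambda_n).
\end{equation}
Note also that $n\Lambda_n=\ex[\min\{Y_1^4,n^2\}]\to m_4$.

Now let $m_4=\infty$. Then $1/n=o(\Lambda_n)$, so the third and the fourth term in (\ref{master}) are $o(\Lambda_n)$. Part (i) is contained in Lemma \ref{lemJ}. Part (ii) follows from (\ref{master}) and (\ref{JnJ}). Part (iii) follows from (\ref{master}) and the lower bounds on $J$ and $J_n$ in Lemma \ref{lemJ}.\qed

\subsection{Proof of Theorem \ref{light}}\label{Proof light}

Here $\Lambda_n=O(1/n)$ and $n^2\ex[|J_n(\xi_n)|;|\xi_n|>1]\le C\,\ex[Y_1^4;|Y_1|>\sqrt n]\to0$. By Lemma \ref{lemJ} and dominated convergence, $n^2\ex[J(\xi_n);|\xi_n|\le1]\to\varphi(z)m_4/(8c)$. So (\ref{master}) becomes
\begin{equation}\label{master4}
 (1-\alpha)\sqrt n\,b_n=-\frac{\varphi(z)D}{8c}+ne_n+o(1).
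\end{equation}
The measure $\widehat\nu$ of Lemma \ref{lemsmall} is distributed as $\widehat\mu_u$ conditioned on the absence of large claims. Almost surely, $\widehat\mu_u$ converges to $\mu$ weakly and with its first four moments, and $\max_{i\le u}|Y_i|=o(n^{1/4})$. So, almost surely, $\widehat\mu_u\in\cM_n$ for large $n$, and Lemma \ref{lemCF}(b) applies to it. We may take expectations in that lemma. Indeed, on $\{\widehat\mu_u\in\cM_n\}$ we have $n|\varepsilon_n(\widehat\mu_u)|\le C+C\eta_nm_4(\widehat\mu_u)$, and the second summand tends to zero in $L^1$. Lemma \ref{lemCF}(b) also applies to $\mu_n$.

(i): In the nonlattice case we obtain $ne_n\to0$, and (\ref{master4}) gives the claim.

(ii): Since $\eta_n\ge n^{-1/8}$, we have $n|m(\mu_n)|\le Cn(\eta_n\sqrt n)^{-3}\to0$ and $\sqrt n\,|s(\mu_n)-1|\le C\sqrt n(\eta_n\sqrt n)^{-2}\to0$. Thus $\theta_n(\mu_n)-\theta_n(\mu)\to0$, and
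\begin{equation}\label{en}
 ne_n=\tfrac12\,\varphi(z)h^2\big(\ex[\di{\theta_n(\widehat\mu_u)}^2]-\di{\theta_n(\mu)}^2\big)+o(1).
\end{equation}
Up to a deterministic term and a term which tends to zero in probability, $\theta_n(\widehat\mu_u)$ equals
$$
 \sum_{i=1}^u\frac1h\Big(\frac nu\,Y_i+\frac{z\sqrt n}{2u}\,Y_i^2\Big).
$$
The characteristic function of one summand at $2\pi k$ converges to $f_\mu(2\pi k/(ch))$. Since $h$ is the span, this limit has modulus less than one unless $k/c\in\Z$. Hence $\ex[\exp(2\pi ik\theta_n(\widehat\mu_u))]\to0$ whenever $k/c\notin\Z$. In the absolutely convergent series (\ref{fourier}), no frequency survives if $c$ is irrational, and only the multiples of $p$ survive if $c=p/q$. Therefore $\ex[\di{\theta_n(\widehat\mu_u)}^2]=1/12+\omega_n+o(1)$. Together with (\ref{master4}) and (\ref{en}) this proves (\ref{latticebias}).

(iii): A sequence $a_1n+a_2\sqrt n$ with $a_2\ne0$ is uniformly distributed modulo one. This follows from Weyl's criterion and van der Corput's second derivative estimate; see \cite[Chapter 1]{KN}. Since $z>0$, the numbers $\di{\theta_n(\mu)}$ are thus uniformly distributed on $[0,1/2]$. By (\ref{latticebias}), the density in question is the density of the set where $\di{\theta_n(\mu)}^2<\frac1{12}-\frac D{4ch^2}$, which has the stated value.\qed

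\subsection{Proof of Theorem \ref{sign}}

(i): This follows from Theorem \ref{heavy}(iii) and Theorem \ref{light}(i).

(ii): By (i) we may assume that $\mu$ is lattice and $m_4<\infty$. Recall that $D\ge h^2$. If $c<3$ is irrational, the braces in (\ref{latticebias}) are at most $h^2(\frac1{12}-\frac1{4c})<0$. If $c=p/q<3$, then $\omega_n\le1/(6p^2)$, and the braces are at most
$$
 -\frac{D-h^2}{4c}-h^2\,\frac{p(3q-p)-2}{12p^2}.
$$
The integer $3q-p$ is positive. Hence $p(3q-p)\ge2$, with equality only for $(p,q)=(1,1)$ and $(p,q)=(2,1)$. So the bound is negative unless $\mu$ is a two-point distribution and $c\in\{1,2\}$. That case is settled in Appendix \ref{Critical}.

(iii): We may assume that $\mu$ is the Bernoulli distribution with parameter $r$, so that $D=h=1$ and $y_0=0$. Let $c>3$. The braces in (\ref{latticebias}) are at least $\kappa-\di{\theta_n(\mu)}^2$, where $\kappa=\frac1{12}-\frac1{4c}$ for irrational $c$ and $\kappa=(p(p-3q)-1)/(12p^2)$ for $c=p/q$. In both cases $\kappa>0$, and the uniform distribution of $\theta_n(\mu)$ gives the claim.

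Now let $u_n=3n$ and let $r$ be irrational. The braces equal $\omega_n-\di{\theta_n(\mu)}^2$. The number $3n\,m(\widehat\mu_u)$ is an integer, and $\sqrt n\,(s(\widehat\mu_u)-s)$ is asymptotically normal. Hence $\omega_n=\widetilde B(3zs\sqrt n)+o(1)$, where $\widetilde B$ is the convolution of $B/9$ with a normal distribution. The function $\widetilde B$ is continuous and $1$-periodic. It has mean zero and a nonzero first Fourier coefficient, so it is bounded below by a positive number on some interval.

Every nontrivial integer combination of $\theta_n(\mu)$ and $3zs\sqrt n$ has the form $a_0+a_1n+a_2\sqrt n$, where $a_2\ne0$ or $a_1$ is irrational. So the pair $(\theta_n(\mu),3zs\sqrt n)$ is uniformly distributed modulo $\Z^2$. The braces therefore exceed a positive constant on a set of positive density.\qed

\appendix

\section{On the critical ratios $c=1$ and $c=2$}\label{Critical}

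Let $c\in\{1,2\}$, and let $\mu$ be the Bernoulli distribution with parameter $r_0\in(0,1)$. We show that $b_n<0$ for all large $n$, which completes the proof of Theorem \ref{sign}(ii).

Let $L_n(r)$ be the value of $L$ at the binomial distribution with parameters $n$ and $r$. Put $S:=Y_1+\dots+Y_u$ and $\widehat r:=S/u$, so that $(1-\alpha)b_n=\ex[L_n(\widehat r\,)]-L_n(r_0)$. We write $\sigma:=\sqrt{nr(1-r)}$ and $\gamma:=(1-2r)/\sigma$, and $\sigma_0,\gamma_0$ for the values at $r_0$. All estimates are uniform for $r$ in a small compact neighborhood $U$ of $r_0$. The probability of $\{|\widehat r-r_0|>n^{-1/4}\}$ decays faster than any power of $n$, so this event can be ignored in all expectations.

\medskip
\emph{Step 1: One more term of the expansion.} We repeat the proof of Lemma \ref{lemCF}, now keeping the cumulants up to order five in (\ref{cfexp}). The error in (\ref{cfexp}) becomes $O(n^{-2}\tau^6e^{-\tau^2/4})$. Inserting this expansion in (\ref{inversion}) and (\ref{Rlattice}) gives
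$$
 L_n(r)=\min_{k\in\Z}\,\sigma\,G\Big(\frac{k-nr}{\sigma}\Big)+O(n^{-3/2}),\qquad G:=\Psi-\frac\gamma6\varphi'+\Big(\frac{P_2}{n}+\frac{P_3}{n^{3/2}}\Big)\varphi,
$$
where $P_2,P_3$ are polynomials whose coefficients are smooth in $r$ and do not depend on $n$. By the implicit function theorem, the minimizer $t^*=z+\gamma(z^2-1)/6+O(1/n)$ of $G$ is a smooth function of $(r,n^{-1/2})$. Define the following functions of $r$:
$$
 A:=\sigma G(t^*),\qquad g:=\frac{G''(t^*)}\sigma,\qquad\epsilon:=\frac{G'''(t^*)}{3\sigma G''(t^*)},\qquad\vartheta:=nr+\sigma t^*-\frac\epsilon8.
$$
Then $\epsilon=O(n^{-1/2})$ and
\begin{equation}\label{Agtheta}
\begin{gathered}
 A=\varphi(z)\Big(\sigma+\frac{z(1-2r)}6\Big)+O(n^{-1/2}),\qquad\vartheta=nr+z\sigma+O(1),\\
 g=\frac{\varphi(z)}\sigma\Big(1-\frac{z\gamma}3\Big)+O(n^{-3/2}).
\end{gathered}
\end{equation}
By smoothness, these expansions may be differentiated with respect to $r$.

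Let $k$ be an integer nearest to $\vartheta$, and $d:=k-\vartheta$. Taylor's formula at $t^*$ gives
$$
 \sigma\,G\Big(\frac{k-nr}\sigma\Big)=A+\frac g2\Big(d^2+\epsilon\,d\big(d^2-\tfrac14\big)\Big)+O(n^{-3/2}).
$$
Since $|d(d^2-\frac14)|\le\di{2\vartheta}$, we conclude that
\begin{equation}\label{sandwich}
 A-Cn^{-3/2}\,\le\,L_n\,\le\,A+\frac g2\big(\di{\vartheta}^2+Cn^{-1/2}\di{2\vartheta}\big)+Cn^{-3/2}.
\end{equation}

\medskip
\emph{Step 2: Taking expectations.} We have $\sigma''=-\frac14\sqrt n\,(r(1-r))^{-3/2}$, and the third and fourth central moments of $\widehat r$ are $O(n^{-2})$. So (\ref{Agtheta}) gives
\begin{equation}\label{EA}
 \ex[A(\widehat r\,)]-A(r_0)=-\frac{\varphi(z)}{8\sigma_0}\,\frac nu+O(n^{-3/2}),\qquad\ex[g(\widehat r\,)]=g(r_0)+O(n^{-3/2}).
\end{equation}
Put $\delta_n:=\vartheta'(r_0)/u-1/c$. Since $\vartheta'(r_0)=n(1+z\gamma_0/2)+O(1)$, we have $\delta_n\to0$ and
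\begin{equation}\label{ratio}
 \frac nu=\frac1c\Big(1-\frac{z\gamma_0}2\Big)+O\Big(|\delta_n|+\frac1n\Big).
\end{equation}

Let $\rho(y)\in[0,\frac1{2c}]$ be the distance from $y$ to $\frac12+\frac1c\Z$. Put $\Pi(y):=\rho(y)(\frac1c-\rho(y))$ and $V(y):=\frac12\di{y}-\frac18$. For $c\in\{1,2\}$ one checks directly that
\begin{equation}\label{decomp}
 \di{y}^2=\frac1{4c}-\Pi(y)+(c-1)V(y),\qquad\di{2y}\le2\rho(y)\le4c\,\Pi(y).
\end{equation}

For $c=2$ we need to bound the contribution of $V$. Let $a_k:=\sigma_0\,g(k/u)V(\vartheta(k/u))$ if $k/u\in U$, and $a_k:=0$ otherwise. These numbers are bounded. The function $V$ is Lipschitz with $V(y+\frac12)=-V(y)$, and $\vartheta''=O(\sqrt n)$. Hence, for $k/u$ near $r_0$,
$$
 |a_k+a_{k\pm1}|\le C\big(|\delta_n|+n^{-1/2}|k/u-r_0|+1/n\big).
$$
The second differences of the weights $\pr[S=k]$ have $\ell^1$-norm $O(1/n)$. Indeed, $S$ is the sum of two independent binomial variables of about equal size, and by unimodality the first differences of their weights have $\ell^1$-norm $O(n^{-1/2})$. We write
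$$
 4a_k=(a_{k-1}+a_k)+(a_k+a_{k+1})-(a_{k-1}-2a_k+a_{k+1})
$$
and sum the last bracket by parts. This gives $\ex[a_S]=O(|\delta_n|+1/n)$.

Now we use the upper bound in (\ref{sandwich}) at $\widehat r$ and the lower bound at $r_0$. With (\ref{Agtheta}), (\ref{EA}) and (\ref{decomp}), and with $\Pi_n:=\ex[\Pi(\vartheta(\widehat r\,))]$, we get
$$
 \frac{2\sigma_0(1-\alpha)}{\varphi(z)}\,b_n\le-\frac n{4u}+\frac1{4c}\Big(1-\frac{z\gamma_0}3\Big)-(1-o(1))\,\Pi_n+C\Big(|\delta_n|+\frac1n\Big).
$$
By (\ref{ratio}) and $\gamma_0\le1/\sigma_0$ this implies
\begin{equation}\label{final}
 \frac{2\sigma_0(1-\alpha)}{\varphi(z)}\,b_n\le\frac z{24c\,\sigma_0}-(1-o(1))\,\Pi_n+C\Big(|\delta_n|+\frac1n\Big).
\end{equation}

\medskip
\emph{Step 3: A lower bound for $\Pi_n$.} Let $\zeta_n$ be the standardized version of $S$, and put $y_n:=\delta_n\sqrt{ur_0(1-r_0)}$. We expand $\vartheta$ at $r_0$ and use that $S$ is an integer. With a deterministic $x_n\in[-\frac1{2c},\frac1{2c}]$ we obtain
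\begin{equation}\label{phase}
 \vartheta(\widehat r\,)-\frac12\,\equiv\,x_n+y_n\zeta_n-\frac z{8c\,\sigma_0}\,\zeta_n^2+o_\pr(n^{-1/2})\pmod{1/c}.
\end{equation}
It suffices to show that every subsequence has a further subsequence along which the right-hand side of (\ref{final}) is eventually negative. So we may assume that one of the following three cases occurs.

(a) \emph{$|y_n|$ is bounded away from zero.} Then
$$
 \big|\ex[e^{2\pi icy_n\zeta_n}]\big|=\big|1-r_0+r_0e^{2\pi ic\delta_n}\big|^u\le e^{-\kappa y_n^2}
$$
is bounded away from one. By (\ref{phase}), no subsequence of $\rho(\vartheta(\widehat r\,))$ tends to zero in probability. So $\Pi_n\ge\kappa$, while the other terms in (\ref{final}) tend to zero.

(b) \emph{$y_n\to0$ and $\sigma_0|y_n|\to\infty$.} We may assume that $x_n/y_n\to a\in[-\infty,\infty]$. Then $\rho(\vartheta(\widehat r\,))/|y_n|$ converges in distribution to $|Z+a|$, and Fatou's lemma gives $\Pi_n\ge\kappa|y_n|$. The other terms in (\ref{final}) are $o(|y_n|)$.

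(c) \emph{$\sigma_0y_n$ has a finite limit.} Then $\delta_n=O(1/n)$. We may assume that $\sigma_0x_n$ converges in $[-\infty,\infty]$. If that limit is infinite, then $\sigma_0\Pi_n\to\infty$ and we are done. Otherwise $\sigma_0\Pi(\vartheta(\widehat r\,))$ converges in distribution to $\frac z{8c^2}|Z^2+aZ+a'|$ for some $a,a'\in\R$. With $z_0:=\Phi^{-1}(3/4)$ we have
$$
 \ex\big[|Z^2+aZ+a'|\big]\ge\ex\big[(Z^2+aZ+a')\,\mathrm{sign}(|Z|-z_0)\big]=4z_0\varphi(z_0)=0.857\ldots
$$
By Fatou's lemma, the upper limit of $\sigma_0$ times the right-hand side of (\ref{final}) is therefore at most
$$
 \frac z{8c^2}\Big(\frac c3-4z_0\varphi(z_0)\Big).
$$
This is negative because $z>0$ and $c\le2$.\qed

\end{document}
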